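# Tuning by Discoveries: What an Infinite Pool of Detectors Costs in False Discovery Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

If a novelty detector is tuned over a continuum of hyperparameters to report as many outliers as possible, how many of the discoveries gained by tuning are false? AutoMS selects detectors by this rule, but its guarantee weakens with the size of the pool and says nothing about infinite pools. We determine the cost of the rule in two senses. In the worst case, the false discovery rate (FDR) at level $\alpha$ is exactly $\min\{1,s\alpha\}$, where $s$ is the star number of the pool. For a smooth family with a unique best detector, tuning raises the FDR by a positive multiple of $N^{-2/3}$, where $N$ is the effective sample size. When the test sample is much larger than the clean sample, or the pool is well specified, a universal law follows: the false share of the gained discoveries tends to $(4\ell-\pi_0\alpha)/3$. Here $\ell$ is the local false discovery rate at the threshold and $\pi_0$ is the inlier proportion. This share can exceed one. Finally, we give a correction without tuning parameters that removes the $N^{-2/3}$ term, even for misspecified pools.

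## 1 Introduction

In novelty detection, a clean sample of inliers is used to find the outliers in an unlabeled test sample. Many detectors are available, most have hyperparameters, and there are no labeled outliers with which to compare them. Zhang et al. [1] proposed AutoMS for this situation. It runs the Benjamini–Hochberg (BH) procedure [2] with every detector in a pool $\mathcal G$ and keeps the one with the most discoveries. The reasoning is that all detectors have about the same false discovery proportion, so more discoveries should mean more true ones.

Two issues remain. First, the pool in [1] is allowed to be infinite, as it is when a bandwidth or an ensemble weight is tuned. However, the remainder in their error bound grows like $|\mathcal G|^{1/2}$. Second, selection has a visible cost. At $\alpha=0.1$, their Table 3 reports FDRs of 0.094–0.134 for the split version of AutoMS, against 0.069–0.090 for the best single detector. First-order asymptotics cannot describe this gap, or say whether the additional discoveries are real.

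This paper addresses both issues. Its contributions are as follows.

(1) We find the exact worst-case FDR of AutoMS for an arbitrary pool. It is governed by a combinatorial index that can be small for an uncountable pool.

(2) For smooth pools with any fixed number of hyperparameters, we find the leading term of the FDR inflation. It has order $N^{-2/3}$, below the $N^{-1/2}$ given by uniform convergence.

(3) We prove a four-thirds law for the discoveries gained by tuning. It does not involve the dimension, curvature or geometry of the pool.

(4) We show that trimming a computable number of the weakest discoveries cancels the leading term.

## 2 Related Work

**FDR Control.** Bates et al. [3] proved that BH with split conformal p-values controls the FDR for one fixed detector. The large-sample behavior of BH for a fixed score was studied by Genovese and Wasserman [4] and Neuvial [5]. Gazin [6] obtained central limit theorems in the conformal case.

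**Model Selection in Novelty Detection.** Marandon et al. [7], Bai and Jin [8] and Lee et al. [9] combine model selection with finite-sample FDR control. They do so by changing the selection step, so that it treats clean and test points symmetrically. Maximizing the number of rejections has also been used to choose projections [10] and weights [11], with first-order asymptotic guarantees. We know of no earlier sharp constant for the unmodified rule over an infinite pool of detectors.

**Tools.** The star number is due to Hanneke and Yang [12], who used it to bound the mass of a union of small sets. Theorem 1 uses a weighted version of that bound, together with the leave-one-out conditioning of [7]. Our local analysis follows the cube-root theory of Kim and Pollard [13]. Cube-root rates also arise in multiple testing in the estimation of a local false discovery rate threshold [14]. For Brownian motion with parabolic drift, the identity in Lemma 3(i) is due to Groeneboom; see Janson [15] and Pimentel [16]. Our correction borrows the ideas of covariance penalties and cross-validation [17].

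## 3 Methodology: Selection by Discoveries

The clean calibration sample $\mathcal D=\{\tilde Z_j\}_{j=1}^m$ is i.i.d. from $\mathbb P_0$. The test sample $\mathcal U=\{Z_i\}_{i=1}^n$ contains $n_0$ inliers, which are also i.i.d. from $\mathbb P_0$. The calibration sample, the test inliers and the outliers are independent of one another.

Each detector $\mathcal M\in\mathcal G$ has a score function $S_{\mathcal M}$, trained on separate data and treated as fixed. This is the variant called AutoMS-SRS in [1]. We assume throughout that suprema and selections are measurable.

### 3.1 Problem Definition

A *region* is a set $A=\{z:S_{\mathcal M}(z)\ge t\}$. Let $R(A)$ and $V(A)$ be the numbers of test points and test inliers in $A$. Fix $\alpha\in(0,1)$, and call $A$ *feasible* if

$$
G_m(A):=\frac{1+|\{j:\tilde Z_j\in A\}|}{m+1}\le\alpha\,\frac{R(A)}{n}. \tag{1}
$$

The conformal p-value of $Z_i$ is $G_m(\{S_{\mathcal M}\ge S_{\mathcal M}(Z_i)\})$. For one detector, BH reports the test points in its largest feasible region. AutoMS therefore maximizes $R(A)$ over the feasible regions of all detectors, breaking ties arbitrarily. Write $\hat R$ and $\hat V$ for its numbers of discoveries and false discoveries. Then $\mathrm{FDP}=\hat V/(\hat R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

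**Problem (Cost of Tuning).** *Given* a possibly infinite pool, *determine* the FDR of AutoMS and the false share of the discoveries it gains over the best fixed detector.

### 3.2 Construction of Trimmed AutoMS

For the correction, take $m$ and $n$ even.

---

**Algorithm 1** Trimmed AutoMS

1. **Input:** $\mathcal D$, $\mathcal U$, $\alpha$ and $\mathcal G$.
2. Run AutoMS on $(\mathcal D,\mathcal U)$. If $\hat R=0$, report nothing. Otherwise let $p_{(1)}\le\dots\le p_{(n)}$ be the conformal p-values of the selected detector.
3. Split the samples at random into halves $\mathcal D_1,\mathcal D_2$ and $\mathcal U_1,\mathcal U_2$.
4. For $b=1,2$, let $\mathcal M_b$ be the detector selected by AutoMS on $(\mathcal D_b,\mathcal U_b)$.
5. For $a,b\in\{1,2\}$, let $R_{ab}$ be the number of BH discoveries of $\mathcal M_b$ on $(\mathcal D_a,\mathcal U_b)$.
6. Set $k_1=\lfloor 2^{-2/3}(R_{11}+R_{22}-R_{21}-R_{12})\rfloor$ and $k_2=(m+1)\,(p_{(\hat R)}-p_{(\hat R-k_1)})$.
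7. **Output:** the $\hat R-k_1-k_2$ test points scored highest by the detector from line 2.

---

The integers $k_1,k_2$ may be negative. Ranks are clipped to $[1,n]$, and the output size to $[0,n]$.

**Rationale.** The selected region tends to contain too few calibration points and too many test inliers. Swapping the calibration halves reveals the first effect, and $2^{-2/3}$ converts it to the full sample size. This gives $k_1$. The second effect cannot be observed, but it is proportional to the first, because both kinds of points come from $\mathbb P_0$. The factor is the ratio of calibration points to test points near the threshold, which gives $k_2$.

## 4 Statistical Performance Guarantees

The *star number* $s\in\mathbb N\cup\{\infty\}$ of the pool is the supremum of those $k$ for which there are points $z_1,\dots,z_k$ and detectors $\mathcal M_1,\dots,\mathcal M_k$ with

$$
S_{\mathcal M_i}(z_i)>S_{\mathcal M_i}(z_j)\qquad\text{for all } j\ne i. \tag{2}
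$$

**Theorem 1** (Worst case). *For every pool, all $m,n$ and all distributions,*

$$
\mathrm{FDR}\le \frac{n_0}{n}\,s\,\alpha .
$$

*Conversely, suppose that for each finite $k\le s$ the points in (2) can be chosen together with a point $z_0$ satisfying $S_{\mathcal M_i}(z_0)<S_{\mathcal M_i}(z_i)$ for all $i$. Then, for every $n$,*

$$
\sup_{m,\,\mathbb P_0}\mathrm{FDR}\ge 1-\big(1-\min\{1,s\alpha/n\}\big)^n
$$

*when there are no outliers. In particular, the worst-case FDR over all sample sizes and distributions equals $\min\{1,s\alpha\}$.*

We now turn to smooth pools $\{S_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact. Each test point is independently an inlier with probability $\pi_0\in(0,1)$, and is otherwise drawn from $\mathbb P_1$. Put $\pi_1=1-\pi_0$ and $\mathbb Q=\pi_0\mathbb P_0+\pi_1\mathbb P_1$. We let

$$
N=\frac{mn}{m+n}\to\infty,\qquad \frac{n}{m+n}\to\omega\in[0,1].
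$$

**Assumption 1** (Scores). Each $S_\theta$ is a strictly decreasing function of a statistic $p_\theta\in[0,1]$ that is uniform under $\mathbb P_0$. The regions $A(\theta,u)=\{p_\theta\le u\}$ form a Vapnik–Chervonenkis (VC) class.

**Assumption 2** (Best detector). The function $q(\theta,u)=\mathbb Q(A(\theta,u))$ is continuous on $\Theta\times[0,1]$. There is an interior point $(\theta_*,u_*)$ with $\alpha q(\theta_*,u_*)=u_*$, and $\alpha q(\theta,u)<u$ at every other point with $u\ge u_*$. Near $(\theta_*,u_*)$ the function $q$ is $C^2$. At that point, $\kappa:=\partial_uq<1/\alpha$ and $H:=-\nabla^2_\theta q$ is positive definite.

**Assumption 3** (Boundary). Write $A_h=A(\theta_*+h,u_*)$. For small $h,h',\delta$,

$$
\mathbb Q(A_h\triangle A_{h'})\le C|h-h'|,\qquad \mathbb Q\Big(\bigcup_{|h|\le\delta}A_h\triangle A_0\Big)\le C\delta .
$$

For $k=0,1$ and all $h,h'\in\mathbb R^d$, we have $t^{-1}\mathbb P_k(A_{th}\triangle A_{th'})\to\rho_k(h-h')$ as $t\downarrow0$. Moreover, $\rho_0(h)>0$ for $h\neq0$.

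Assumption 2 says that $\theta_*$ is the unique, nondegenerate maximizer of the limiting power of BH. Assumption 3 says that the boundary of the region moves at a linear rate with $\theta$. AutoMS may be run over $\Theta$ itself, or over any grid that contains $\theta_*$ and comes within $o(N^{-1/3})$ of every point of $\Theta$.

Let $R_*$ and $V_*$ be the numbers of discoveries and false discoveries of BH with the best detector $\theta_*$. Set

$$
q_*=u_*/\alpha,\qquad \ell=\pi_0/\kappa,\qquad \lambda=1-\omega+\omega\kappa,\qquad \sigma_0^2=(1-\omega)\pi_0+\omega\kappa^2 .
$$

Since $\pi_0\le\kappa<1/\alpha$, we have $\pi_0\alpha<\ell\le1$. The number $\ell$ is the proportion of inliers among test points at the threshold.

Let $B_G,B_V,B_T$ be independent, centered, continuous Gaussian fields on $\mathbb R^d$ that vanish at $0$. Their increments between $h$ and $h'$ have variances $\omega\rho_0$, $(1-\omega)\pi_0\rho_0$ and $(1-\omega)\pi_1\rho_1$, respectively, evaluated at $h-h'$. They represent the noise from calibration points, test inliers and outliers. Define

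$$
W_0=B_V-\kappa B_G,\qquad W=W_0+B_T,\qquad \Psi=\max_h\{W(h)-\tfrac12h^\top Hh\}.
$$

Let $\tau$ be the maximizer, and put $\nu=\mathbb EW_0(\tau)/\sigma_0^2$. Lemmas 2 and 3 show that these objects exist and that $\nu$ and $\mathbb E\Psi$ are positive and finite.

**Theorem 2** (Cube-root law). *Under Assumptions 1–3, the best fixed detector has FDR $\pi_0\alpha+o(N^{-2/3})$, whereas AutoMS satisfies*

$$
\mathrm{FDR}=\pi_0\alpha+\frac{\pi_0\lambda\nu}{q_*}\,N^{-2/3}+o(N^{-2/3}), \tag{3}
$$

$$
\frac{\mathbb E(\hat R-R_*)}{n}=\frac{\mathbb E\Psi}{1-\alpha\kappa}\,N^{-2/3}+o(N^{-2/3}). \tag{4}
$$

**Theorem 3** (Four-thirds law). *Under Assumptions 1–3,*

$$
\frac{\mathbb E(\hat V-V_*)}{\mathbb E(\hat R-R_*)}\longrightarrow \pi_0\alpha+\frac43\,\chi\,(\ell-\pi_0\alpha),\qquad \chi:=\frac{3\kappa\lambda\nu}{4\,\mathbb E\Psi}\in\Big(0,\frac{\kappa\lambda}{\sigma_0^2}\Big].
$$

*Moreover, $\chi=1$, so that the limit is $(4\ell-\pi_0\alpha)/3$, in each of the following cases:*

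*(a) $m/n\to0$;*

*(b) the pool is well specified, in the sense that $\pi_0\rho_0+\pi_1\rho_1=\kappa\rho_0$.*

**Theorem 4** (Correction). *Under Assumptions 1–3 with $\omega>0$, Algorithm 1 has $\mathrm{FDR}=\pi_0\alpha+o(N^{-2/3})$.*

The proofs are in the **Appendix**.

*Remark* 1 (The two cases). Case (a) is the regime of [1], whose rate assumption forces $m/n\to0$. In that regime the law holds for every pool satisfying our assumptions. Case (b) expresses that the likelihood ratio $d\mathbb Q/d\mathbb P_0$ equals $\kappa$ along the boundary of the best region, as it does for a Neyman–Pearson region.

*Remark* 2 (More discoveries, fewer outliers found). Lowering the threshold of the best detector yields additional discoveries with false share $\ell$, by Lemma 1(ii). When $\chi=1$, tuning yields them with the strictly larger share $\ell+(\ell-\pi_0\alpha)/3$. If $\ell>(3+\pi_0\alpha)/4$, this exceeds one. AutoMS then makes more discoveries than the best fixed detector and, in expectation, finds fewer true outliers.

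*Remark* 3 (Jackknife). Theorems 2 and 3 extend to Jackknife scores under a strong stability condition. Suppose that, outside an event of probability $o(N^{-2/3})$, all scores used are within a deterministic $o(N^{-2/3})$ of fixed scores on the $p_\theta$ scale, uniformly in $\theta$. Every count then lies between its fixed-score values at $u\pm o(N^{-2/3})$. Lemma 1 thus holds with remainder $o(N^{-2/3})$, which is all the proofs need. We make no claim for less stable learners.

## 5 Examples and Evaluation

### 5.1 Ensembles

Take $J$ base scores, and let the pool contain all ensembles $\max_j g_j(S_j)$ with nondecreasing $g_j$. A point that is strictly highest under such an ensemble is strictly highest under some $S_j$. Hence $s\le J$. Although the pool is infinite dimensional, AutoMS at level $\alpha/J$ controls the FDR at $\alpha$ in finite samples.

Weighted averages behave differently. Consider the scores $\theta z_1+(1-\theta)z_2$ on $\mathbb R^2$, with $\theta\in[0,1]$. Any finite subset of the positive quarter of the unit circle satisfies (2), and the origin serves as the extra point in Theorem 1. Thus $s=\infty$, and tuning this single weight has worst-case FDR one at every level.

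### 5.2 Gaussian Data

Write $z=(z_0,z')\in\mathbb R^{1+d}$. Let $\mathbb P_0$ be standard normal, and let $\mathbb P_1$ shift $z_0$ by $\mu>0$. Take $S_\theta(z)=z_0+\theta^\top z'$ with $|\theta|\le1$. The regions are half-spaces. With $\phi$ and $\bar\Phi$ the normal density and tail function,

$$
q(\theta,u)=\pi_0u+\pi_1\bar\Phi\big(\bar\Phi^{-1}(u)-\mu/\sqrt{1+|\theta|^2}\big).
$$

For $0<u<1$ this is uniquely maximized at $\theta_*=0$. The function $q(0,\cdot)$ is strictly concave with infinite slope at $0$. So Assumption 2 holds, and with $t_*=\bar\Phi^{-1}(u_*)$,

$$
\kappa=\pi_0+\pi_1\frac{\phi(t_*-\mu)}{\phi(t_*)},\qquad H=\pi_1\mu\,\phi(t_*-\mu)\,I .
$$

Conditioning on $z'$ and using dominated convergence gives Assumption 3, with $\rho_k(h)=\sqrt{2/\pi}\,\phi(t_*-k\mu)|h|$. Case (b) of Theorem 3 therefore applies.

For $\pi_0=0.9$ and $\alpha=0.1$, the formulas give the following values in every dimension $d$.

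| $\mu$ | $\ell$ | False share of all discoveries | False share of the discoveries gained |
|---|---|---|---|
| 3 | 0.37 | 0.09 | 0.46 |
| 5 | 0.96 | 0.09 | 1.25 |

For $d=1$, Brownian scaling and the constant computed in [18] give $\mathbb E\Psi\approx0.996\,(\kappa\lambda\rho_0(1))^{2/3}H^{-1/3}$. With $\mu=3$ and $m=n=2000$, the first two terms of (3) are $0.090+0.023$. These figures evaluate the leading terms and are not simulation results.

## 6 Conclusion

The number of detectors is not what determines the cost of selecting by discoveries. In the worst case the cost is a factor equal to the star number. For a smooth pool it is an additive term of order $N^{-2/3}$, which stops changing once the grid is finer than $N^{-1/3}$ and can be cancelled by trimming. The smooth-pool results are asymptotic and treat the trained scores as fixed. Extending them to Jackknife scores of realistic stability remains open.

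---

# Appendix: Proofs

We first fix notation for Theorems 2–4. For $A=A(\theta,u)$, define the centered processes

$$
e_G(\theta,u)=\frac{|\{j:\tilde Z_j\in A\}|}{m}-u,\qquad e_V(\theta,u)=\frac{V(A)}n-\pi_0u,\qquad e_Q(\theta,u)=\frac{R(A)}n-q(\theta,u),
$$

and $e_T=e_Q-e_V$. We omit the argument $u$ when $u=u_*$. Put

$$
w=e_Q-\kappa e_G,\qquad f=e_V-\pi_0e_G,\qquad \Lambda(\theta)=q_*-q(\theta,u_*).
$$

Assumption 2 and compactness give $\Lambda(\theta)\ge c|\theta-\theta_*|^2$ on $\Theta$, and $\Lambda(\theta_*+h)=\frac12h^\top Hh+o(|h|^2)$.

Let $\hat\theta$ be the selected parameter, and let $R_\theta,V_\theta$ be the BH counts of detector $\theta$. Set

$$
\eta=\sqrt{(\log N)/N},\qquad r=\eta^{3/2}=o(N^{-2/3}).
$$

Constants $c,C>0$ may change between lines and do not depend on $m$ or $n$. Our expansions hold outside events of probability $O(N^{-2})$. The quantities expanded are bounded, so these events contribute $O(N^{-2})$ to expectations.

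## A.1 Proofs of the Theorems

**Proof of Theorem 1.** Fix a test inlier $Z_i$. Condition on the other test points and on the multiset $\{x_1,\dots,x_{m+1}\}$ formed by $\mathcal D$ and $Z_i$. Then $Z_i=x_I$, with $I$ uniform. For a region $A$, let

$$
J(A)=\{j:x_j\in A\},\qquad R^+(A)=1+|\{l\ne i:Z_l\in A\}|.
$$

Call $A$ *admissible* if $|J(A)|\le\alpha(m+1)R^+(A)/n$. Admissibility does not depend on $I$. If $I\in J(A)$, then $R(A)=R^+(A)$ and $G_m(A)=|J(A)|/(m+1)$. In that case $A$ is feasible exactly when it is admissible.

Let $\Omega$ be the union of the sets $J(A)$ over admissible $A$. For $j\in\Omega$, choose an admissible $A^j\ni x_j$ that maximizes $R^+$, and put $r_j=R^+(A^j)$.

If $Z_i$ is reported, the selected region is admissible, so $I\in\Omega$. The region $A^I$ is then feasible. Since AutoMS maximizes the number of discoveries, $\hat R\ge r_I$. The conditional expectation of $\mathbb I(Z_i\text{ is reported})/(\hat R\vee1)$ is therefore at most $(m+1)^{-1}\sum_{j\in\Omega}1/r_j$.

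Every $l\in J(A^j)$ lies in $\Omega$ and has $r_l\ge r_j$. Hence

$$
\sum_{l\in J(A^j)}\frac1{r_l}\le\frac{|J(A^j)|}{r_j}\le\frac{\alpha(m+1)}n. \tag{5}
$$

Take a minimal subfamily of the sets $J(A^j)$ that covers $\Omega$. Each member contains an index lying in no other member. The corresponding points and detectors satisfy (2), so the subfamily has at most $s$ members. By (5), the conditional expectation is at most $s\alpha/n$. Summing over inliers proves the upper bound.

For the converse, fix a finite $k\le s$ and $0<a<\min\{\alpha/n,1/k\}$. Let $\mathbb P_0$ put mass $a$ on each of $z_1,\dots,z_k$ and the rest on $z_0$. As $m\to\infty$, the p-value of $z_i$ under $\mathcal M_i$ tends almost surely to $a<\alpha/n$. In the limit, AutoMS makes a discovery whenever some test point differs from $z_0$. All discoveries are false, so $\liminf_m\mathrm{FDR}\ge1-(1-ka)^n$. Take the supremum over $a$ and $k$. The case $n=1$ gives $\min\{1,s\alpha\}$. $\square$

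**Proof of Theorem 2.** By Lemma 1(iii), the expansions in Lemma 1(i) apply at both $\theta_*$ and $\hat\theta$. At either point $R_\theta/n=q_*+O(\eta)$ and $f(\theta)=O(\eta)$. Therefore

$$
\frac{V_\theta}{R_\theta}=\pi_0\alpha+\frac{f(\theta)}{q_*}+O(r). \tag{6}
$$

Since $\mathbb Ef(\theta_*)=0$, the claim for the best detector follows. Lemmas 2 and 3(ii) give

$$
N^{2/3}\,\mathbb Ef(\hat\theta)\to\mathbb EB_V(\tau)-\pi_0\mathbb EB_G(\tau)=\pi_0\lambda\nu, \tag{7}
$$

which proves (3). Lemma 1(i) also gives

$$
\frac{\hat R-R_*}{n}=\frac{w(\hat\theta)-\Lambda(\hat\theta)-w(\theta_*)}{1-\alpha\kappa}+O(r).
$$

Since $\mathbb Ew(\theta_*)=0$, Lemma 2 yields (4). $\square$

**Proof of Theorem 3.** By Lemma 1(i),

$$
\frac{\hat V-V_*}n=\pi_0\alpha\,\frac{\hat R-R_*}n+f(\hat\theta)-f(\theta_*)+O(r).
$$

By (4) and (7), the ratio of expectations tends to $\pi_0\alpha+(1-\alpha\kappa)\pi_0\lambda\nu/\mathbb E\Psi$. This is the stated limit, because

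$$
\pi_0(1-\alpha\kappa)=\kappa(\ell-\pi_0\alpha). \tag{8}
$$

The range of $\chi$ follows from Lemma 3(iii). Its value in cases (a) and (b) follows from Lemma 3(iv). $\square$

**Proof of Theorem 4.** Mark the processes of a half sample by a superscript, and let $\hat\theta_b$ be the parameter of $\mathcal M_b$. Each pair $(\mathcal D_a,\mathcal U_b)$ has effective size $N/2$ and the same $\omega$. Lemma 1(iii) gives $\Lambda(\hat\theta_b)=O(\eta)$, so Lemma 1(i) applies to all four counts $R_{ab}$. The terms $e_Q^b$ and $\Lambda$ cancel, leaving

$$
\frac{k_1}n=\frac{2^{-2/3}\kappa}{2(1-\alpha\kappa)}\Big\{e_G^2(\hat\theta_1)-e_G^1(\hat\theta_1)+e_G^1(\hat\theta_2)-e_G^2(\hat\theta_2)\Big\}+O(r).
$$

In particular, $k_1=O(n\eta)$. Independence gives $\mathbb Ee_G^2(\hat\theta_1)=\mathbb Ee_G^1(\hat\theta_2)=0$. Lemmas 2 and 3(ii) give $\mathbb Ee_G^b(\hat\theta_b)=-(N/2)^{-2/3}(\omega\kappa\nu+o(1))$. Thus

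$$
\frac{\mathbb Ek_1}n=\frac{\omega\kappa^2\nu+o(1)}{1-\alpha\kappa}\,N^{-2/3}.
$$

Since $\omega>0$, we have $(m+1)/n\to(1-\omega)/\omega<\infty$. By Lemma 1(ii),

$$
\frac{k_2}n=\frac{m+1}{\kappa n}\cdot\frac{k_1}n+O(r).
$$

Hence $k=k_1+k_2$ is $O(n\eta)$, no clipping occurs for large $N$, and

$$
\frac{\mathbb Ek}n=\frac{\kappa\lambda\nu+o(1)}{1-\alpha\kappa}\,N^{-2/3}. \tag{9}
$$

By Lemma 1(ii) again, the output contains $\hat V-\ell k+O(nr)$ inliers among its $\hat R-k$ points. As in (6), its FDP equals

$$
\pi_0\alpha+\frac{f(\hat\theta)-(\ell-\pi_0\alpha)k/n}{q_*}+O(r).
$$

By (7), (8) and (9), the numerator has expectation $o(N^{-2/3})$. $\square$

## A.2 Some Lemmas

We use four standard facts. Below, $P_k$ is the empirical measure of $k$ i.i.d. draws from $P$, and $\mathbb G_k=\sqrt k(P_k-P)$. In (F2) and (F3), the functions are a common multiple of differences of indicators from a fixed VC class, so the required entropy conditions hold.

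**(F1)** [19, Theorem 5.1]. For a VC class, with probability at least $1-k^{-2}$, every member $A$ satisfies $|P_kA-PA|\le C\{\sqrt{PA\,(\log k)/k}+(\log k)/k\}$.

**(F2)** [20, Theorem 2.14.1]. If the functions $g$ have envelope $F$, then $\mathbb E\sup_g|\mathbb G_kg|^2\le C\,PF^2$.

**(F3)** [20, Theorem 2.11.22]. Let $g_{k,h}$ be indexed by a compact metric space, with envelopes $F_k$. Suppose that $PF_k^2=O(1)$, $\|F_k\|_\infty=o(\sqrt k)$ and $P(g_{k,h}-g_{k,h'})^2\le C\,\mathrm{dist}(h,h')$, and that the covariances converge. Then $h\mapsto\mathbb G_kg_{k,h}$ converges weakly, in the uniform norm, to a continuous centered Gaussian process.

**(F4)** [13, Lemma 2.6]. A continuous Gaussian process on $\mathbb R^d$ whose increments between distinct points have positive variance almost surely attains its supremum at no more than one point.

**Lemma 1** (Uniform expansion). *There is an event $\mathcal E$ of probability $1-O(N^{-2})$ on which the following hold for large $N$, with nonrandom error bounds. Parts (i) and (ii) are uniform over $\{\theta:\Lambda(\theta)\le C_1\eta\}$, for any fixed $C_1$.*

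*(i) The processes $e_G,e_V,e_Q$ are $O(\eta)$, and*

$$
\frac{R_\theta}n=q_*+\frac{w(\theta)-\Lambda(\theta)}{1-\alpha\kappa}+O(r),\qquad \frac{V_\theta-\pi_0\alpha R_\theta}n=f(\theta)+O(r).
$$

*(ii) Let $p_{(i)}$ be the $i$-th smallest conformal p-value of detector $\theta$, and let $V_{(i)}$ count the inliers among its $i$ highest-scoring test points. If $i,i'=nq_*+O(n\eta)$, then*

$$
p_{(i)}-p_{(i')}=\frac{i-i'}{\kappa n}+O(r),\qquad V_{(i)}-V_{(i')}=\ell(i-i')+O(nr).
$$

*(iii) $\Lambda(\hat\theta)=O(\eta)$.*

*Proof.* Apply (F1) to the regions and their pairwise set differences, in the calibration sample and in the labeled test sample. We have $m,n\ge N$ and $\mathbb P_0\le\mathbb Q/\pi_0$. So there is an event $\mathcal E$ of the stated probability on which each process $e$ satisfies

$$
|e(A)|\le C\eta,\qquad |e(A)-e(A')|\le C\big\{\eta\sqrt{\mathbb Q(A\triangle A')}+\eta^2\big\} \tag{10}
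$$

for all regions $A,A'$. Near $(\theta_*,u_*)$, Taylor's theorem gives

$$
q(\theta,u_*+y)=q_*-\Lambda(\theta)+\kappa y+O\big(|y|\,|\theta-\theta_*|+y^2\big). \tag{11}
$$

Let $\Lambda(\theta)\le C_1\eta$, so that $|\theta-\theta_*|=O(\eta^{1/2})$, and let $y=O(\eta)$. The nested regions $A(\theta,u_*+y)$ and $A(\theta,u_*)$ differ by $\mathbb Q$-mass $O(\eta)$. By (10) and (11), the region $A=A(\theta,u_*+y)$ satisfies

$$
\begin{aligned}
G_m(A)&=u_*+y+e_G(\theta)+O(r),\\
R(A)/n&=q_*-\Lambda(\theta)+\kappa y+e_Q(\theta)+O(r),\\
V(A)/n&=\pi_0(u_*+y)+e_V(\theta)+O(r).
\end{aligned} \tag{12}
$$

(i) The function $u-\alpha q(\theta,u)$ equals $\alpha\Lambda(\theta)=O(\eta)$ at $u=u_*$. Its slope in $u$ is at least $(1-\alpha\kappa)/2$ on a fixed interval $|u-u_*|\le\delta_0$. By compactness, it is bounded below by a positive constant for $u\ge u_*+\delta_0$. So by (10), for a large constant $C$, the threshold $u_*-C\eta$ is feasible and no $u\ge u_*+C\eta$ is.

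Choose a feasible threshold $u_*+y$ close enough to the supremum of the feasible thresholds that it gives the BH rejection set and that $u_*+y+1/N$ is infeasible. Then $y=O(\eta)$. Applying (12) at these two thresholds shows that $G_m(A)=\alpha R(A)/n+O(r)$ at the first. Equivalently,

$$
(1-\alpha\kappa)y=\alpha\{e_Q(\theta)-\Lambda(\theta)\}-e_G(\theta)+O(r).
$$

Substituting into the second line of (12) gives the expansion of $R_\theta$. Also,

$$
\frac{V_\theta-\pi_0\alpha R_\theta}{n}=\frac{V(A)}n-\pi_0G_m(A)+O(r)=f(\theta)+O(r).
$$

(ii) Let $u_*+y_i$ be the $i$-th smallest value of $p_\theta$ on $\mathcal U$. The second line of (12) gives $y_i=O(\eta)$. The rank $i$ lies between the values of $R(A)$ at the thresholds $u_*+y_i-1/N$ and $u_*+y_i$. Likewise, $V_{(i)}$ lies between the two values of $V(A)$, and $p_{(i)}=G_m(A(\theta,u_*+y_i))$. So (12) holds at $y_i$ with left sides $p_{(i)}$, $i/n$ and $V_{(i)}/n$. Subtracting the same equations for $i'$ proves (ii).

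(iii) Let $A(\hat\theta,\hat u)$ be the selected region. It is feasible, and part (i) at $\theta_*$ gives $\hat R\ge R_*\ge n(q_*-C\eta)$. Thus (10) implies

$$
\hat u-\alpha q(\hat\theta,\hat u)\le C\eta,\qquad q(\hat\theta,\hat u)\ge q_*-C\eta. \tag{13}
$$

Consider any limit point $(\theta,u)$ of solutions of (13) as $N\to\infty$. If $u<u_*$, then $q(\theta,u)\le q_*-\pi_0(u_*-u)$, which contradicts the second inequality. So $u\ge u_*$, and the first inequality and Assumption 2 force $(\theta,u)=(\theta_*,u_*)$.

Hence $(\hat\theta,\hat u)\to(\theta_*,u_*)$ uniformly on $\mathcal E$. With $y=\hat u-u_*$, the expansion (11) turns (13) into

$$
(1-\alpha\kappa+o(1))y+\alpha\Lambda(\hat\theta)\le C\eta,\qquad (\kappa+o(1))y-\Lambda(\hat\theta)\ge-C\eta .
$$

Since $\Lambda\ge0$, these give $y=O(\eta)$ and then $\Lambda(\hat\theta)=O(\eta)$. $\square$

**Lemma 2** (Noise at the selected detector). *The maximizer $\tau$ exists and is almost surely unique. For $\bullet\in\{G,V,T\}$, the variables $B_\bullet(\tau)$ and $\Psi$ are integrable, and*

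$$
N^{2/3}\,\mathbb Ee_\bullet(\hat\theta)\to\mathbb EB_\bullet(\tau),\qquad N^{2/3}\,\mathbb E\{w(\hat\theta)-\Lambda(\hat\theta)\}\to\mathbb E\Psi .
$$

*Proof.* Whenever $\theta_*+N^{-1/3}h\in\Theta$, define

$$
B_{\bullet,N}(h)=N^{2/3}\{e_\bullet(\theta_*+N^{-1/3}h)-e_\bullet(\theta_*)\},\qquad \Lambda_N(h)=N^{2/3}\Lambda(\theta_*+N^{-1/3}h),
$$

and $W_N=B_{V,N}+B_{T,N}-\kappa B_{G,N}$. Then $\Lambda_N(h)\ge c|h|^2$, and $\Lambda_N(h)\to\frac12h^\top Hh$ locally uniformly.

*Convergence of the fields.* Put $g_h=N^{1/6}(\mathbb I_{A_{N^{-1/3}h}}-\mathbb I_{A_0})$. Then $B_{G,N}(h)=\sqrt{N/m}\;\mathbb G_mg_h$. The fields $B_{V,N}$ and $B_{T,N}$ are $\sqrt{N/n}\;\mathbb G_n$ applied to $g_h$ times the inlier and outlier indicators, respectively.

Assumption 3 verifies the conditions of (F3) on every ball. The means of these functions are $O(N^{-1/6})$, and their covariances converge by polarization. The inlier and outlier functions have disjoint supports, and the two samples are independent. Since $N/m\to\omega$ and $N/n\to1-\omega$, the three fields converge jointly in law, locally uniformly, to $(B_G,B_V,B_T)$. Also, (F2) and Assumption 3 give

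$$
\mathbb E\sup_{|h|\le L}B_{\bullet,N}(h)^2\le CL\qquad\text{for all }L>0. \tag{14}
$$

*Uniform integrability.* Let $\tau_N=N^{1/3}(\hat\theta-\theta_*)$ on $\mathcal E$, and $\tau_N=0$ otherwise. Let $h_N$ be any bounded deterministic sequence with $\theta_*+N^{-1/3}h_N$ in the pool. By Lemma 1 and the maximality of $\hat R$, on $\mathcal E$ we have

$$
W_N(\tau_N)-\Lambda_N(\tau_N)\ge W_N(h_N)-\Lambda_N(h_N)-o(1). \tag{15}
$$

Taking $h_N=0$ gives $W_N(\tau_N)\ge c|\tau_N|^2-1$ for large $N$.

Let $E_0=\{|\tau_N|\le1\}$ and $E_j=\{2^{j-1}<|\tau_N|\le2^j\}$ for $j\ge1$. Markov's inequality and (14) give $\mathbb P(E_j)\le C8^{-j}$, so $\tau_N$ is tight. By Hölder's inequality,

$$
\mathbb E|B_{\bullet,N}(\tau_N)|^{5/4}\le\sum_{j\ge0}(C2^j)^{5/8}(C8^{-j})^{3/8}\le C\sum_{j\ge0}2^{-j/2}<\infty .
$$

So the variables $B_{\bullet,N}(\tau_N)$ are uniformly integrable. The same holds for $W_N(\tau_N)-\Lambda_N(\tau_N)$, which lies between $-1$ and $W_N(\tau_N)$.

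*Identification of the limit.* Every subsequence has a further subsequence along which $\tau_N$ converges in law jointly with the fields, say to $\tau'$. Every $h\in\mathbb R^d$ is the limit of a sequence $h_N$ allowed in (15). Passing to the limit for rational $h$ and using continuity shows that $\tau'$ maximizes $W(h)-\frac12h^\top Hh$.

The increments of $W$ have variance at least $\sigma_0^2\rho_0(h-h')>0$. By (F4) the maximizer is unique, so $\tau'=\tau$. Thus $B_{\bullet,N}(\tau_N)$ converges in law to $B_\bullet(\tau)$, and $W_N(\tau_N)-\Lambda_N(\tau_N)$ converges in law to $\Psi$. Uniform integrability and $\mathbb Ee_\bullet(\theta_*)=0$ complete the proof. $\square$

**Lemma 3** (Gaussian identities). *The following hold.*

*(i) $\mathbb EW(\tau)=\frac43\,\mathbb E\Psi$.*

*(ii) $\mathbb EB_G(\tau)=-\omega\kappa\nu$ and $\mathbb EB_V(\tau)=(1-\omega)\pi_0\nu$.*

*(iii) $0<\sigma_0^2\nu\le\frac43\,\mathbb E\Psi$.*

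*(iv) In cases (a) and (b) of Theorem 3, $\kappa\lambda\nu=\frac43\,\mathbb E\Psi$.*

*Proof.* (i) For $\sigma>0$, let $\Psi_\sigma=\sup_h\{\sigma W(h)-\frac12h^\top Hh\}$. By their definition, the functions $\rho_k$ satisfy $\rho_k(th)=t\rho_k(h)$ for $t>0$. So $W(t\,\cdot)$ has the law of $\sqrt t\,W$. Replacing $h$ by $\sigma^{2/3}h$ gives $\mathbb E\Psi_\sigma=\sigma^{4/3}\mathbb E\Psi$.

Evaluating at $\tau$ gives $\Psi_\sigma\ge\Psi+(\sigma-1)W(\tau)$. Hence

$$
(\sigma^{4/3}-1)\,\mathbb E\Psi\ge(\sigma-1)\,\mathbb EW(\tau).
$$

Divide by $\sigma-1$ and let $\sigma\to1$ from each side.

(ii) The covariance kernels of $B_G$ and $B_V$ are multiples of one kernel. It follows that the fields

$$
B_G+\frac{\omega\kappa}{\sigma_0^2}W_0\qquad\text{and}\qquad B_V-\frac{(1-\omega)\pi_0}{\sigma_0^2}W_0
$$

are uncorrelated with $(W_0,B_T)$ at all pairs of points. By joint Gaussianity they are independent of $(W_0,B_T)$, and hence of $\tau$. Their values at $\tau$ are integrable by Lemma 2, so these values have mean zero.

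(iii) Let $\Psi_T=\sup_h\{B_T(h)-\frac12h^\top Hh\}$. The bound (14) passes to $B_T$. By Markov's inequality and the Borel–Cantelli lemma on dyadic balls, $B_T(h)=o(|h|^2)$ at infinity almost surely. So the supremum is attained.

Condition on $B_T$, and fix a maximizer $h_0$ and a point $h_1\ne h_0$. We always have $\Psi\ge\Psi_T+W_0(h_0)$. The inequality is strict with positive conditional probability, because $W_0(h_1)-W_0(h_0)$ is a nondegenerate normal variable. Hence $\mathbb E\Psi>\mathbb E\Psi_T$. On the other hand, $\Psi\le W_0(\tau)+\Psi_T$. Therefore $\mathbb EW_0(\tau)>0$.

Exchanging the roles of $W_0$ and $B_T$, without the strictness, gives $\mathbb EB_T(\tau)\ge0$. Thus $\mathbb EW_0(\tau)\le\mathbb EW(\tau)$, and (i) gives the upper bound.

(iv) In case (a) we have $\omega=1$, and in case (b) we have $\pi_1\rho_1=(\kappa-\pi_0)\rho_0$. Either way, the increments of $W$ have variance $\kappa\lambda\rho_0$, while those of $W_0$ have variance $\sigma_0^2\rho_0$. The field $W_0-\sigma_0^2W/(\kappa\lambda)$ is then uncorrelated with $W$, so it is independent of $\tau$. Its mean at $\tau$ is zero. This gives $\kappa\lambda\nu=\mathbb EW(\tau)$, and (i) completes the proof. $\square$
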